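# THE BARRIER PATH OF A RANDOM SELF–DUAL PROGRAM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The homogeneous self–dual programs over a fixed cone are parameterized by the orthogonal group, so one of them can be drawn uniformly at random. We ask what the barrier path of its self–dual embedding then looks like. For every self–dual cone that carries such programs, every self–conjugate barrier and every path parameter in $(0,1)$, we find the joint law of position and velocity in closed form. In suitable coordinates the position is exactly uniform on a sphere, and the direction of motion on that sphere has an explicit, bounded density.

For linear and Hermitian semidefinite programs of order $k$, drawn from this model, the law gives sharp iteration counts. With probability tending to one, the predictor–corrector method with exact centering, run in the Frobenius neighborhood of fixed width $\beta<1$, takes $(\Lambda+o(1))k^{1/4}/\sqrt\beta$ predictor steps. Here $\Lambda$ is an explicit integral, which is the same for all target accuracies $\epsilon_k\to0$ with $\log(1/\epsilon_k)=o(k^{1/20})$. Centering to a fixed smaller width changes only the constant. No method that moves along line segments in the same neighborhood can save more than a factor $\sqrt8+o(1)$.

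**Key words:** Self–duality, barrier path, average case analysis, semidefinite programming, predictor–corrector method.

**AMS subject classification:** 90C25, 90C22, 90C51, 60D05.

## 1 Introduction

The work done by a path–following method depends on the shape of the path that it follows. For the self–dual embedding of Ye, Todd and Mizuno [22] the starting point is fixed in advance, so this shape is determined by the program alone. Luo, Sturm and Zhang [15] extended the embedding to conic convex programming. In doing so they defined self–duality without reference to a standard form: a program is self–dual if one symmetric permutation takes its subspace and its cone to their duals. They went on to study the path in the most degenerate cases. Their definition also suggests the opposite question. The self–dual subspaces form a compact homogeneous space, which has a unique invariant probability measure. What does the path of a *typical* self–dual program look like, and how many steps does it take to follow it?

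Some information on random programs is available for the end point of the path. Brandl [9] gives the law of the optimal support in a random symmetric matrix game, and Amelunxen and Bürgisser [3] give the law of the optimal rank in a Gaussian semidefinite program. For the path itself, Dedieu, Malajovich and Shub [10] bound the average Euclidean total curvature in linear programming. The number of predictor–corrector steps is governed by a different curvature integral, due to Sonnevend, Stoer and Zhao [20]; see also [14, 18, 23].

Mizuno, Todd and Ye [17] anticipated that the factor $\sqrt k$ in the iteration bound of their method should typically be $k^{1/4}$. Their argument treats the scaled subspace as uniformly random at every iteration, and they point out that this assumption is not rigorous. The probabilistic analyses of Ye [21] and of Anstreicher, Ji, Potra and Ye [5, 6] are rigorous, but they retain at least the worst case factor $\sqrt k$ and estimate the accuracy needed for termination. For the self–dual method on Todd's random linear programs, the resulting bound is $O(\sqrt k\log k)$.

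In this paper we show that the uniform self–dual model can be solved exactly. A point of the barrier path is the fixed point of a contraction followed by a random rotation, and such a fixed point has a uniformly distributed direction. The velocity solves a second equation of the same kind. Applying one lemma twice therefore gives the joint law of position and velocity, whatever the cone and the self–conjugate barrier.

For linear and Hermitian semidefinite programs we then compute the limit of the curvature. This proves the exponent $1/4$ in the present model and identifies the constant when centering is exact. It also gives a lower bound of the same order for all polygonal paths in the Frobenius neighborhood, that is, for the straight line complexity [2] of that neighborhood. We know of no earlier average case analysis of an interior point method that determines the leading constant. Two restrictions should be kept in mind. The programs obtained by pairing a primal with its dual form a null set in our model, so the results do not transfer automatically to them. Also, the lower bound does not concern methods that use wider neighborhoods or recenter by other means, such as [24].

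The paper is organized as follows. Section 2 describes the model and writes the path as a fixed point. Section 3 studies such fixed points, and Section 4 derives the law of the path. The curvature in linear and semidefinite programming is computed in Section 5, and iterations are counted in Section 6. Section 7 concludes.

## 2 Preliminaries

Let $\mathcal K\subset\Re^{2n}$ be a closed, solid and pointed convex cone with $\mathcal K^*=\Pi\mathcal K$, where $\Pi$ is a symmetric permutation matrix. Following [15], a subspace $\mathcal A$ is *self–dual* if $\mathcal A^\perp=\Pi\mathcal A$. Equivalently, $\dim\mathcal A=n$ and $y^{\rm T}\Pi y=0$ on $\mathcal A$. Such a subspace exists only if $\Pi$ has trace zero. We may then order the coordinates so that $y=(x,s)$ and $\Pi y=(s,x)$. With $y^\pm:=x\pm s$ we have
$$2\,y^{\rm T}\Pi y=|y^+|^2-|y^-|^2,$$
where $|\cdot|$ is the Euclidean norm. The self–dual subspaces are therefore exactly the graphs
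$$\mathcal A_Q=\{y\mid y^+=Qy^-\},\qquad Q\in O(n).$$

**Definition 1** *A* random self–dual program *is the homogeneous program with cone $\mathcal K$ and subspace $\mathcal A_Q$, where $Q$ is Haar distributed on $O(n)$.*

**Remark 1** Inhomogeneous programs are included. A self–dual program (SD) over $\mathcal K_{\rm SD}$ has a homogeneous model over $\mathcal K_{\rm SD}\times\Re_+^2$, with two extra variables $x_0,z_0$ [15, Section 4.1]. Every self–dual subspace on which $x_0$ does not vanish identically arises in this way from exactly one (SD).

**Assumption 1** *We have $n\ge3$. The function $F$ is a twice continuously differentiable, $\nu$–logarithmically homogeneous barrier for $\mathcal K$ that is self–conjugate, i.e. $F^*(\Pi y)=F(y)$ up to an additive constant. The starting point $\iota\in\operatorname{int}\mathcal K$ is scaled so that $\iota^{\rm T}\Pi\iota=\nu$.*

Here $F^*(z)=\sup_y\{-z^{\rm T}y-F(y)\}$. We use three standard facts [15, Section 7]: $F$ is strictly convex, $\nabla F(y)^{\rm T}y=-\nu$, and $z=-\mu\nabla F(y)$ if and only if $y=-\mu\nabla F^*(z)$.

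The extended self–dual model is
$$\text{(E)}\qquad\min\{y_0\mid y-y_0\iota\in\mathcal A_Q,\ \ \iota^{\rm T}\Pi y=(1+y_0)\nu/2,\ \ y\in\mathcal K\}.$$
The direction space $\mathcal A_{\rm E}$ of its linear constraints is again self–dual [15, Theorem 3], and these constraints imply $y^{\rm T}\Pi y=\nu y_0$. The *barrier path* $y(\mu)$ consists of the feasible points that lie in
$$\Gamma_\mu:=\{y\in\operatorname{int}\mathcal K\mid\Pi y=-\mu\nabla F(y)\}.$$
On $\Gamma_\mu$ we have $y^{\rm T}\Pi y=\nu\mu$. Hence $a=y-\mu\iota$ satisfies
$$|a^+|^2-|a^-|^2=2\mu\big((1+\mu)\nu-2\iota^{\rm T}\Pi y\big).\tag1$$
It follows that $y\in\Gamma_\mu$ is feasible if and only if $a\in\mathcal A_Q$, and in that case $y_0=\mu$.

**Definition 2** *A $C^1$ map $\Theta$ between two Euclidean spaces of the same dimension $d\ge2$ is* admissible *if $\|\Theta'(u)\|<1$ for all $u$, $\Theta(0)\ne0$, and $|\Theta(u)|<|u|$ for all sufficiently large $|u|$.*

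The next lemma is a self–dual form of Minty's parameterization [16].

**Lemma 1** *For $0<\mu<1$ there is an admissible map $\Theta_\mu:\Re^n\to\Re^n$, of class $C^1$ jointly in $(u,\mu)$, such that*
$$\Gamma_\mu-\mu\iota=\{a\mid a^+=\Theta_\mu(a^-)\}.$$
*The point of $\Gamma_\mu$ with $y^-=v$ is the minimizer of $\mu F(y)+\frac12|y-(v,-v)|^2$.*

**Proof.** By self–conjugacy, $y\mapsto-\mu\Pi\nabla F(y)$ is a $C^1$ involution of $\operatorname{int}\mathcal K$. In particular $\nabla^2F$ is invertible, hence positive definite.

The minimizer in the lemma is the unique solution of $y+\mu\nabla F(y)=(v,-v)$, and it is $C^1$ in $(v,\mu)$. Its image $\tilde y$ under the involution satisfies $y-\Pi\tilde y=(v,-v)$. Multiplying by $-\Pi$ gives $\tilde y-\Pi y=(v,-v)$, which is the same optimality condition for $\tilde y$. Thus $\tilde y=y$, which means that $y\in\Gamma_\mu$ and $y^-=v$. Conversely, any such point satisfies the optimality condition. So $\Gamma_\mu$ is a $C^1$ graph over $y^-$.

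A nonzero tangent vector $b$ of this graph satisfies $b^{\rm T}\Pi b=-\mu b^{\rm T}\nabla^2F(y)b<0$, so $\|\Theta_\mu'\|<1$. We have $\Theta_\mu(0)\ne0$, because $\mu\iota\in\Gamma_\mu$ would give $\mu^2\nu=\mu\nu$. Finally, (1) is negative for large $|y|$, since $\Pi\iota\in\operatorname{int}\mathcal K^*$. □

Thus $u=(y(\mu)-\mu\iota)^-$ solves
$$Qu=\Theta_\mu(u),\tag2$$
and $\Theta_\mu$ does not depend on $Q$.

## 3 Contractions and Random Rotations

Let $\Theta$ be admissible and let $\xi$ be a unit vector. The function $r\mapsto|\Theta(r\xi)|-r$ is strictly decreasing on $[0,\infty)$ and changes sign. At its zero $r(\xi)>0$ it has a negative derivative. We call $r(\cdot)$ the *radius* of $\Theta$, and
$$T(\xi):=\Theta(r(\xi)\xi)/r(\xi)$$
the *sphere map* of $\Theta$. Both are $C^1$. The derivative $T'(\xi)$ maps $\xi^\perp$ to $T(\xi)^\perp$. For a linear isometry $Q$ with $Q\xi=T(\xi)$, we put
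$$W(\xi,Q):=\det\big(I-Q^{\rm T}T'(\xi)\big)\quad\text{on }\xi^\perp .$$
The last part of the following lemma is a formula of Kac–Rice type [7]. Its special feature is that the determinant has a constant sign.

**Lemma 2** *Let $\Theta$ be admissible. Then:*

1. *$\|T'(\xi)\|<1$, and hence $W>0$.*
2. *For each isometry $Q$, the equation $Qu=\Theta(u)$ has exactly one solution. It is $u=r(\xi)\xi$, where $\xi$ is the unique solution of $Q\xi=T(\xi)$.*
3. *At this solution, $\det(I-Q^{\rm T}\Theta'(u))=\big(1-T(\xi)^{\rm T}\Theta'(u)\xi\big)\,W(\xi,Q)$.*
4. *If $Q$ is Haar distributed, then the law of $(\xi,Q)$ is $W(\xi,Q)\,P_\xi(dQ)\,d\xi$. Here $d\xi$ is the uniform probability on the sphere, and $P_\xi$ is the uniform probability on $\{Q\mid Q\xi=T(\xi)\}$.*

**Proof.** Differentiate $\Theta(r\xi)=rT$ in a direction $b\perp\xi$, and let $r_b$ be the derivative of $r$:
$$\Theta'(u)(r_b\xi+rb)=r_bT+rT'b.\tag3$$

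1. The sums $r_b\xi+rb$ and $r_bT+rT'b$ are orthogonal sums. Since $\|\Theta'\|<1$, we get $|T'b|<|b|$ for $b\neq0$.

2. The map $Q^{\rm T}\Theta$ takes a large ball into itself and strictly decreases distances. It therefore has a unique fixed point, which is nonzero.

3. By (3), the operator $I-Q^{\rm T}\Theta'$ maps $b+(r_b/r)\xi$ to $b-Q^{\rm T}T'b\in\xi^\perp$. It maps $\xi$ to a vector whose $\xi$–component is $1-T^{\rm T}\Theta'\xi$. So it is block triangular after a change of basis of determinant one.

4. Give the isometries the invariant metric $\frac12\operatorname{tr}\Omega^{\rm T}\Omega$, where $\Omega=Q^{\rm T}dQ$. The map $Q\mapsto\xi$ is $C^1$, and differentiating $Q\xi=T(\xi)$ gives
$$\Omega\xi=-(I-Q^{\rm T}T')\,d\xi .$$
The fibers of this map are the sets $\{Q\mid Q\xi=T(\xi)\}$, which are isometric to $O(d-1)$. The component of $\Omega$ normal to a fiber has length $|\Omega\xi|$. Hence the normal Jacobian is $1/W$. The coarea formula, together with $\operatorname{vol}O(d)=\operatorname{vol}S^{d-1}\operatorname{vol}O(d-1)$, gives the claim. □

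We also need two moments of the weight $W$. The second one is the orthogonal analogue of a formula of Fyodorov and Khoruzhenko [11].

**Lemma 3** *If $M$ is a real $m\times m$ matrix and $H$ is Haar distributed on $O(m)$, then*
$$\mathbf E\det(I-HM)=1,\qquad\mathbf E\det(I-HM)^2=(m+1)\int_0^1\det\big((1-t)I+tM^{\rm T}M\big)\,dt.$$

**Proof.** Expand $\det(I-HM)=\sum_S(-1)^{|S|}\det(HM)_{SS}$ in principal minors. The law of $H$ is unchanged if its rows are multiplied by independent random signs. Hence the terms with $S\ne\emptyset$ have mean zero, and distinct terms are orthogonal.

The law of $H$ is also invariant under row permutations. So, for $|S|=i$, all $\binom mi$ minors of order $i$ in the columns $S$ of $HM$ have the same second moment. By the Cauchy–Binet formula their squares add up to $\det(M^{\rm T}M)_{SS}$. Thus
$$\mathbf E\det(I-HM)^2=\sum_S\det(M^{\rm T}M)_{SS}\Big/\binom m{|S|}.$$
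Now use $1/\binom mi=(m+1)\int_0^1t^i(1-t)^{m-i}dt$. □

## 4 The Law of the Barrier Path

Let $r_\mu$ and $T_\mu$ be the radius and the sphere map of $\Theta_\mu$. Let $\xi(\mu)$ be the unit vector in the direction of $(y(\mu)-\mu\iota)^-$. By Lemma 2 and (2),
$$y(\mu)^-=\mu\iota^-+r_\mu(\xi)\,\xi,\qquad y(\mu)^+=\mu\iota^++r_\mu(\xi)\,T_\mu(\xi),\qquad\xi=\xi(\mu).\tag4$$
The path is $C^1$ by the implicit function theorem. From now on a dot stands for $\mu\,d/d\mu$. By (4), the pair $(y,\dot y)$ is a function of $(\xi,\dot\xi)$ in which $Q$ does not appear.

**Theorem 1 (position)** *Under Assumption 1, for a random self–dual program and each $\mu\in(0,1)$, the vector $\xi(\mu)$ is uniformly distributed on the unit sphere of $\Re^n$.*

**Proof.** Under $P_\xi$, the operator $Q^{\rm T}T_\mu'(\xi)$ on $\xi^\perp$ is a fixed matrix multiplied on the left by a Haar matrix. So $W$ has $P_\xi$–mean one by Lemma 3, and Lemma 2 gives the result. □

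**Theorem 2 (velocity)** *In the setting of Theorem 1, condition on $\xi(\mu)=\xi$, and put*
$$M:=T_\mu'(\xi),\qquad f:=\mu\,\partial_\mu T_\mu(\xi).$$
*If $f=0$, then $\dot\xi=0$. Otherwise, let $r_1$ and $T_1$ be the radius and the sphere map of the admissible map $b\mapsto Mb+f$ from $\xi^\perp$ to $T_\mu(\xi)^\perp$. Then $\dot\xi=r_1(\eta)\eta$, where $\eta$ has the density*
$$(n-1)\,\big(1-T_1(\eta)^{\rm T}M\eta\big)\int_0^1\det\big((1-t)I+t\,T_1'(\eta)^{\rm T}T_1'(\eta)\big)\,dt\tag5$$
*with respect to the uniform probability on the unit sphere of $\xi^\perp$. This density is at most $2(n-1)$.*

**Proof.** Differentiating $Q\xi(\mu)=T_\mu(\xi(\mu))$ gives
$$Q\dot\xi=M\dot\xi+f .$$
Since $\|M\|<1$, the case $f=0$ is clear. Suppose that $f\ne0$. By Lemma 2 and Theorem 1, the conditional law of $Q$ is $W\,P_\xi(dQ)$, with $W=\det(I-Q^{\rm T}M)$.

Under $P_\xi$, the restriction of $Q$ to $\xi^\perp$ is a Haar isometry onto $T_\mu(\xi)^\perp$. So Lemma 2 applies a second time, now to the affine map. Denote its weight by $W_1$ and its fiber measure by $P_\eta$. Then the conditional law of $(\eta,Q)$ is $W\,W_1\,P_\eta(dQ)\,d\eta$.

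The derivative of the affine map is $M$. Hence part 3 of Lemma 2 gives
$$W=\big(1-T_1(\eta)^{\rm T}M\eta\big)W_1 .$$
The density of $\eta$ is therefore $1-T_1(\eta)^{\rm T}M\eta$ times the $P_\eta$–mean of $W_1^2$. Lemma 3 with $m=n-2$ yields (5). The bound follows from $\|M\|<1$ and $\|T_1'\|<1$. □

**Remark 2** Consider the homogeneous model of Remark 1, with the barrier $-\log x_0-\log z_0$ on the last two variables and equal starting values for them. On the path we have $x_0z_0=\mu$, and $x_0-z_0$ is a positive multiple of a coordinate of $\xi(\mu)$. So the indicator $z_0/x_0$ of [15] exceeds one with probability exactly $1/2$, at every $\mu\in(0,1)$ and for every cone.

## 5 Linear and Semidefinite Programming

We now consider two families of cones. In the *linear case*, $V$ is the space of real diagonal matrices of order $k$, and $n=k$. In the *semidefinite case*, $V$ is the space of block diagonal Hermitian matrices with blocks of orders $k-1$ and $1$, and $n=(k-1)^2+1$. The last diagonal entries of $x$ and $s$ play the role of $x_0$ and $z_0$.

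We identify $V$ with $\Re^n$ by an orthonormal basis for $\langle a,b\rangle=\operatorname{tr}ab$. Thus $|a|$ is the Frobenius norm. We write $\|a\|$ for the spectral norm and $e$ for the identity matrix. With $V_+$ the positive semidefinite cone in $V$, we take
$$\mathcal K=V_+\times V_+,\qquad F=-\log\det x-\log\det s,\qquad\iota=(e,e),\qquad\nu=2k.$$

### 5.1 The Tangent

On the path we have $xs=\mu e$ and $\operatorname{tr}(x+s)=(1+\mu)k$. Define a matrix $\theta$ by $x=\sqrt\mu\exp\theta$, and put
$$v:=x-s=2\sqrt\mu\sinh\theta,\qquad w:=x+s=(v^2+4\mu e)^{1/2},\qquad j:=\tanh\theta=vw^{-1}.$$
Write $v=\rho_kU$ with $U:=\sqrt k\,\xi$ and $\rho_k>0$. We work in an eigenbasis of $U$, and denote eigenvalues by subscripts.

The scaled velocities
$$p:=x^{-1/2}\dot xx^{-1/2},\qquad q:=s^{-1/2}\dot ss^{-1/2}$$
satisfy $p+q=e$. The curvature of [20] is $|pq|^{1/2}$. With $h:=q-p$ we have $4pq=e-h^2$. Since $\dot y\in\mathcal A_{\rm E}$, we have $\operatorname{tr}pq=0$. Moreover $\operatorname{tr}(\dot x+\dot s)=\mu k$. These two relations read
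$$|h|^2=k,\qquad\langle h,v\rangle=(1-\mu)k.\tag6$$

Next, $v-2\dot v=x^{1/2}hx^{1/2}+s^{1/2}hs^{1/2}$. Let $D$ be the operator that multiplies the $(i,l)$ entry of a matrix by
$$D_{il}:=1/\cosh\big((\theta_i+\theta_l)/2\big)\in(0,1].$$
Then $2\sqrt\mu\,h=D(v-2\dot v)$ and $Dv=2\sqrt\mu\,j$.

Call an element of $V$ *Gaussian* if its coordinates are independent and $N(0,k/n)$. Let $\eta$ be as in Theorem 2, and let it be uniform if $f=0$. Using independent auxiliary scalars $R_1,R_2>0$ and $R_3$ with suitable laws, put $G=R_1\xi$ and $g=-R_2\eta+R_3\xi$. By Theorems 1 and 2, *the law of $(G,g)$ has density at most $2n$ with respect to the law of two independent Gaussian elements.* Since $v-2\dot v\in\Re\xi+\Re_+g$, we obtain
$$U=\sqrt k\,G/|G|,\qquad h=\gamma_kj+z,\qquad z=\sigma_kDg,\tag7$$
for some random scalars $\gamma_k\in\Re$ and $\sigma_k\ge0$.

### 5.2 The Curvature

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(k^{-a})$ for every $a$. A sequence converges w.o.p. if it lies w.o.p. in each fixed neighborhood of its limit. By the density bound above, to prove such statements we may treat $G$ and $g$ as independent Gaussians. The letters $c,C$ denote positive constants, and $L$ denotes a constant multiple of a fixed power of $\log k$. All three may change from line to line.

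Let $\lambda$ be the standard normal law in the linear case, and the semicircle law on $[-2,2]$ in the semidefinite case. We use the following facts about a Gaussian element $G$.

- **(G1)** A $1$–Lipschitz function of $G$ is w.o.p. within $\log k$ of its mean. The variance of a smooth function is at most the mean of its squared gradient [8, Theorems 5.6 and 3.20].
- **(G2)** A polynomial of bounded degree in $G$ is w.o.p. within $L$ standard deviations of its mean [13, Theorem 6.7].
- **(G3)** $\mathbf E\|G\|\le C\sqrt{\log k}$, and $\mathbf E\operatorname{tr}G^m/k\to\int u^md\lambda(u)$ for each $m$ [4, Chapter 2].
- **(G4)** The expected number of eigenvalues of $G$ in an interval of length $b$ is at most $1+Ckb$. In the semidefinite case this is the Wegner estimate [1].

Multiplying independent symmetric coordinates by numbers in $[0,1]$ cannot increase the mean of a convex function. Hence, given $G$, we have $\mathbf E\|Dg\|\le C\sqrt{\log k}$ and $\mathbf E\operatorname{tr}(Dg)^{2m}\le C_mk$. By Hölder's inequality and (G1), the quantity $k^{-1}\operatorname{tr}(\cdot)$ of any fixed product of factors $j$ and $Dg$ then has conditional variance $O(1/k)$. By (G2) it is w.o.p. within $Lk^{-1/2}$ of its conditional mean. The same argument for $G$ shows that all moments of the empirical eigenvalue law of $U$ converge w.o.p. to those of $\lambda$. Recall that $\lambda$ is determined by its moments.

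We now define the limiting curvature. For $0<\mu<1$, let $\rho>0$ be the unique solution of
$$\int\sqrt{\rho^2u^2+4\mu}\;d\lambda(u)=1+\mu.$$
Put
$$\theta(u)=\operatorname{arsinh}\frac{\rho u}{2\sqrt\mu},\qquad j(u)=\tanh\theta(u),\qquad D(u,u')=1\Big/\cosh\frac{\theta(u)+\theta(u')}2 .$$
Let $d(u)=D(u,u)^2$ in the linear case, and $d(u)=\int D(u,u')^2d\lambda(u')$ in the semidefinite case. With all integrals taken against $\lambda$, set
$$\gamma=\frac{1-\mu}{\int\rho u\,j(u)},\qquad\sigma^2=\frac{1-\gamma^2\int j^2}{\int d},$$
and define $\kappa(\mu)\geq0$ by
$$16\kappa^4=\int(\gamma^2j^2+\sigma^2d-1)^2+\begin{cases}4\gamma^2\sigma^2\int j^2d+2\sigma^4\int d^2&\text{(linear)},\\[4pt]\gamma^2\sigma^2\iint\big(j(u)+j(u')\big)^2D(u,u')^2+\sigma^4\int d^2&\text{(semidefinite)}.\end{cases}\tag8$$

**Theorem 3 (curvature)** *Consider a random self–dual program in the linear or the semidefinite case.*

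1. *At each $\mu\in(0,1)$, w.o.p.,*
$$\|h\|\le L,\qquad|pq|^2\le C\big(k\sqrt\mu+k^{4/5}\big).$$
*The constants and the probability bounds do not depend on $\mu$.*
2. *$|pq|^2/k\to\kappa(\mu)^4$ w.o.p., with probability bounds that are uniform on compact subsets of $(0,1)$.*
3. *$\sigma^2\ge0$, and $\kappa$ is continuous with $0<\kappa(\mu)\le C\mu^{1/8}$.*

**Proof.** All estimates below hold w.o.p.

*Step 1: the position.* We have $\|U\|\le L$ and $\operatorname{tr}U^4\le Ck$. At least $ck$ eigenvalues of $U$ lie in each of $[\frac12,1]$ and $[-1,-\frac12]$. From (6) and $\sum|v_i|\le\operatorname{tr}w\le2k$ we get
$$1-\mu\le\rho_k\le C .$$
Consequently,
$$|j|\ge c\rho_k\sqrt k,\qquad\langle j,v\rangle\ge c\rho_k^2k,\qquad|j_i|\le C\rho_k(1+|U_i|).\tag9$$
For the last inequality, use $w_i\ge1$ if $\mu\ge\frac12$, and $|j_i|\le1\le2\rho_k$ otherwise. Put
$$N:=\sum_iD_{ii}^2=\sum_i4\mu/w_i^2=k-|j|^2 .$$
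Jensen's inequality gives $N\ge\mu k$.

*Step 2: the random part of the tangent.* We claim that
$$\begin{gathered}|\langle Dg,a\rangle|\le L\|a\|\,|Dg|\quad(a=j,v),\qquad|Dg|^2\ge cN-L,\\ \operatorname{tr}(Dg)^4\le C|Dg|^2+L\sqrt k,\qquad\|Dg\|\le L.\end{gathered}\tag{10}$$
The last bound follows from (G1).

In the semidefinite case, $|\theta_i+\theta_l|\le\log2$ whenever $U_i$ and $-U_l$ lie in $[\frac12,1]$. So $D_{il}\ge c$ in $ck^2$ positions of the large block, and $|Dg|^2\ge ck$. Also, $\langle Dg,a\rangle$ is normal with variance at most $C\|a\|^2$, and $\operatorname{tr}(Dg)^4\le Ck$. This proves (10).

In the linear case, order the indices so that $D_{ii}$ decreases. Cut them into consecutive blocks of length $\ell=\lceil\log^2k\rceil$. In every complete block, $\sum g_i^2\ge\ell/2$. Comparing each block with the next one, we obtain
$$|Dg|^2\ge\tfrac12\sum_{i>\ell}D_{ii}^2\ge\tfrac12(N-\ell).$$
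The first block contributes at most $\sqrt\ell\,\|a\|\,|Dg|$ to $|\langle Dg,a\rangle|$. The other indices contribute a normal variable with variance at most $\|a\|^2\sum_{i>\ell}D_{ii}^2$. Finally, $\operatorname{tr}(Dg)^4\le3N+L\sqrt k$ by (G2). Again (10) follows.

*Step 3: the coefficients.* By (9) and (10), $|\langle j,z\rangle|\le Lk^{-1/2}|j||z|$. So (6) and (7) give $|\gamma_kj|^2+|z|^2\le2k$. Hence $|\gamma_k|\le C/\rho_k$, and
$$\|\gamma_kj\|\le L,\qquad\operatorname{tr}(\gamma_kj)^4\le Ck.\tag{11}$$

We next show that
$$|z|^2\le CN+L.\tag{12}$$
This is clear for $\mu\ge\frac12$, where $N\ge k/2$. Let $\mu<\frac12$, so that $|\gamma_k|\le C$. We have
$$\langle j,v\rangle=(1+\mu)k-2\sqrt\mu\sum_iD_{ii}.$$
Both $\mu k$ and $\sqrt\mu\sum D_{ii}$ lie in $[0,N]$. Hence $|\langle j,v\rangle-(1-\mu)k|\le2N$. The second equation in (6), with (9) and (10), now gives
$$k|\gamma_k-1|\le CN+L|z|.$$
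The first equation in (6) gives
$$|z|^2=k(1-\gamma_k^2)+\gamma_k^2N-2\gamma_k\langle j,z\rangle\le CN+L|z|.$$
This proves (12). It also proves that $k|\gamma_k-1|\le CN+L$ for $\mu<\frac12$.

Compare (12) with the second bound in (10). Either $N\le L$, and then $|z|\le L$, or else $\sigma_k\le C$. In both cases,
$$\|z\|\le L,\qquad\operatorname{tr}z^4\le CN+L\sqrt k.\tag{13}$$

*Step 4: part 1.* By (11) and (13), $\|h\|\le L$ and $\operatorname{tr}h^4\le Ck$. This settles the case $\mu\ge\frac12$. For $\mu<\frac12$ we use
$$|h^2-e|\le|\gamma_k^2-1|\sqrt k+|j^2-e|+2|\gamma_k||z|+|z^2|$$
and $|j^2-e|^2\le N$, to find $|pq|^2\le CN+L\sqrt k$.

It remains to bound $N$. Since $\rho_k\ge\frac12$ and $|G|\le2\sqrt k$, we have $N\le\operatorname{tr}\phi(G)$, where
$$\phi(u)=\frac{64\bar\mu}{u^2+64\bar\mu},\qquad\bar\mu=\max(\mu,k^{-1/2}).$$
By (G4), the mean of $\operatorname{tr}\phi(G)$ is at most $Ck\sqrt{\bar\mu}$. By the Hoffman–Wielandt inequality, this function of $G$ is $k^{3/4}$–Lipschitz. So (G1) gives $N\le C(k\sqrt\mu+k^{3/4}\log k)$, and part 1 follows.

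*Step 5: parts 2 and 3.* Consider any sequence of parameters that tends to $\mu\in(0,1)$. The equation $\operatorname{tr}w=(1+\mu)k$ and the convergence of the eigenvalue law give $\rho_k\to\rho$. By (10), $\langle z,v\rangle$ and $\langle z,j\rangle$ are $o(k)$. Hence (6) gives
$$\gamma_k\to\gamma,\qquad|z|^2/k\to1-\gamma^2\textstyle\int j^2 .$$
As $|Dg|^2/k\to\int d>0$, we obtain $\sigma_k^2\to\sigma^2$. In particular $\sigma^2\ge0$.

Expand $k^{-1}\operatorname{tr}(\gamma_kj+\sigma_kDg)^4$, and replace each normalized trace by its conditional mean. Terms that are odd in $g$ have mean zero. In the linear case the limit is
$$\gamma^4\!\int j^4+6\gamma^2\sigma^2\!\int j^2d+3\sigma^4\!\int d^2 .$$
In the semidefinite case, Wick's formula gives the limit
$$\gamma^4\!\int j^4+4\gamma^2\sigma^2\!\int j^2d+2\gamma^2\sigma^2\!\iint j(u)j(u')D(u,u')^2+2\sigma^4\!\int d^2 .$$
Now $16|pq|^2=\operatorname{tr}h^4-k$ and $\int(\gamma^2j^2+\sigma^2d)=1$, so these limits agree with (8).

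The function $\kappa$ is continuous by its definition. Since the sequence of parameters was arbitrary, part 2 follows by compactness. If $\sigma>0$, the last term in (8) is positive. If $\sigma=0$, the first term is positive, because $j^2$ is not constant. The upper bound on $\kappa$ follows from parts 1 and 2. □

## 6 The Number of Iterations

We remain in the setting of Section 5. On the linear constraints of (E), the function $\mu(y):=\langle x,s\rangle/k=y_0$ is affine. The Frobenius neighborhood of width $\beta\in[0,1)$ is
$$\mathcal N(\beta):=\big\{y\text{ strictly feasible for (E)}\ \big|\ |x^{1/2}sx^{1/2}-\mu(y)e|\le\beta\mu(y)\big\}.$$

Fix $0\le\alpha<\beta<1$. The *predictor–corrector method* [17, 19] starts at $\iota$. At a point $y\in\mathcal N(\alpha)$ it computes the Nesterov–Todd direction
$$\Delta y\in\mathcal A_{\rm E},\qquad\Delta x+\omega\,\Delta s\,\omega=-x,\qquad\text{where }\omega\succ0,\ \ \omega s\omega=x.$$
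We have $\mu(y+\tau\Delta y)=(1-\tau)\mu(y)$. The predictor step takes the largest $\tau$ for which the segment stays in $\mathcal N(\beta)$. A corrector then moves to some point of $\mathcal N(\alpha)$ with the same value of $\mu$. The method stops as soon as $\mu$ reaches a target $\epsilon_k$. We denote the number of predictor steps by $\mathrm{It}_k$.

By Theorem 3, the integral
$$\Lambda(\epsilon):=\int_\epsilon^1\kappa(\mu)\,\frac{d\mu}\mu$$
is finite and positive for all $\epsilon\in[0,1)$. In the next theorem, $o(1)$ may be read as any fixed positive number.

**Theorem 4** *Consider a random self–dual program in the linear or the semidefinite case. Fix $0\le\alpha<\beta<1$. Let $\epsilon_k>0$ satisfy $\epsilon_k\to\epsilon\in[0,1)$ and $\log(1/\epsilon_k)=o(k^{1/20})$. Then w.o.p. the following hold.*

1. *For every choice of the correctors,*
$$\frac{\Lambda(\epsilon)}{\sqrt{\beta+\alpha}}-o(1)\ \le\ \frac{\mathrm{It}_k}{k^{1/4}}\ \le\ \frac{\Lambda(\epsilon)}{\sqrt{\beta-\alpha}}+o(1).$$
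2. *Every polygonal path in $\mathcal N(\beta)$ from $\iota$ to a point with $\mu\le\epsilon_k$ has at least*
$$\big(\Lambda(\epsilon)/\sqrt{8\beta}-o(1)\big)\,k^{1/4}$$
*segments.*

The proof rests on two deterministic lemmas. Their constants may depend on $\alpha$ and $\beta$. Fix a point $(\bar x,\bar s)=y(\mu_0)$ of the path at which $\|h\|\le L$. The scaling
$$(x,s)\mapsto(\bar x^{-1/2}x\bar x^{-1/2},\ \bar s^{-1/2}s\bar s^{-1/2})$$
divides $\mu(\cdot)$ by $\mu_0$. It respects the neighborhoods, the Nesterov–Todd direction and the self–duality of $\mathcal A_{\rm E}$. So we may assume that $\mu_0=1$ and $y(\mu_0)=(e,e)$. The tangent line is then
$$\hat y(t)=(\hat x,\hat s)=(e-tp,\ e-tq),\qquad\hat x\hat s=(1-t)e+t^2pq .$$

**Lemma 4** *Let $y\in\mathcal N(\beta)$ and $\mu(y)=1-t$, where $|t|\le k^{-1/5}$ and $t^2|pq|\le C$. Write $y=\hat y(t)+(\delta_x,\delta_s)$. Then $|\delta_x|+|\delta_s|=O(1)$ and $x,s\succeq ce$. If moreover $|pq|\ge c\sqrt k$, then*
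$$\varphi(y):=t^2|pq|+\langle\delta_x+\delta_s,\ pq\rangle/|pq|$$
*satisfies $|\varphi(y)|\le\beta+o(1)$.*

**Proof.** Put $m=1-t$. We have
$$s=mx^{-1}+x^{-1/2}Ex^{-1/2},\qquad\hat s=m\hat x^{-1}+\hat x^{-1/2}\hat E\hat x^{-1/2},$$
where $|E|\le\beta m$ and $\hat E=t^2pq$. Also $|\hat E|\le C$, while $\|\hat E\|$ and $\|\hat x-e\|$ are $o(1)$. Since $\langle x-\hat x,s-\hat s\rangle=0$,
$$m\langle x-\hat x,\hat x^{-1}-x^{-1}\rangle=\langle e-x^{-1/2}\hat xx^{-1/2},E\rangle-\langle\hat x^{-1/2}x\hat x^{-1/2}-e,\hat E\rangle .$$
Let $\chi_i$ be the eigenvalues of $\hat x^{-1}x$, and put $a_i=|\chi_i-1|/\sqrt{\chi_i}$. The left side equals $m|a|^2$. Both $|\chi_i-1|$ and $|1-1/\chi_i|$ are at most $a_i+a_i^2$. Hence
$$m|a|^2\le\beta m(|a|+|a|^2)+|\hat E||a|+\|\hat E\||a|^2 ,$$
and so $|a|=O(1)$. This proves the first assertion for $x$. The proof for $s$ is the same.

For the second assertion, let $\pi=pq/|pq|$, and note that $\|\pi\|=o(1)$. As $|x^{-1}-\hat x^{-1}|=O(1)$, we have $|x^{-1}\pi-\pi|=o(1)$. Thus $|x^{-1/2}\pi x^{-1/2}|=1+o(1)$, and
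$$|\langle s-mx^{-1},\pi\rangle|=|\langle E,x^{-1/2}\pi x^{-1/2}\rangle|\le\beta+o(1).$$
On the other hand,
$$s-mx^{-1}=t^2pq\,\hat x^{-1}+\delta_s+m\hat x^{-1}\delta_x\hat x^{-1}-m\hat x^{-1}\delta_xx^{-1}\delta_x\hat x^{-1}.$$
The last term has bounded trace norm, so its inner product with $\pi$ is $o(1)$. The other terms contribute $\varphi(y)+o(1)$. □

**Lemma 5** *Let $|1-\mu(y)|\le1/k$.*

1. *If $y\in\mathcal N(\alpha)$, then the predictor step from $y$, unless it is cut off by the stopping rule, satisfies*
$$\tau^2(|pq|+L)\ge(\beta-\alpha)(1-\tau)(1-1/k).$$
2. *If $|pq|\ge c\sqrt k$, and a segment in $\mathcal N(\beta)$ starts at $y$ and multiplies $\mu$ by $1-\tau<1$, then $\tau^2|pq|\le8\beta+o(1)$.*
3. *If the segment in part 2 is a predictor step from $y\in\mathcal N(\alpha)$, then $\tau^2|pq|\le\beta+\alpha+o(1)$.*

**Proof.** Note that $|p|,|q|\le\sqrt k$, so that Lemma 4 applies to $y$.

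1. By Lemma 4, the matrices $x$ and $s$ are within $O(1)$ of $e$ in the Frobenius norm, and their spectra lie in a fixed interval $[c,C]$. Square roots and inverses are Lipschitz on such matrices. So the same is true of $\omega=s^{-1/2}(s^{1/2}xs^{1/2})^{1/2}s^{-1/2}$ and of $\omega^{\pm1/2}$.

Write $\Delta y=-(p,q)+(b_x,b_s)$. Then $(b_x,b_s)\in\mathcal A_{\rm E}$, and
$$b_x+\omega b_s\omega=e-x+\omega q\omega-q .$$
The right side has norm at most $L$. The matrices $\omega^{-1/2}b_x\omega^{-1/2}$ and $\omega^{1/2}b_s\omega^{1/2}$ are orthogonal. Hence
$$|b_x|+|b_s|\le L.\tag{14}$$

Put $\tilde v=\omega^{1/2}s\omega^{1/2}$, $d_x=\omega^{-1/2}\Delta x\,\omega^{-1/2}$ and $d_s=\omega^{1/2}\Delta s\,\omega^{1/2}$. Then $d_x+d_s=-\tilde v$, and $|d_x+p|+|d_s+q|\le L$. With $\circ$ the symmetrized product, we get $|d_x\circ d_s|\le|pq|+L$ and
$$(\tilde v+\tau d_x)\circ(\tilde v+\tau d_s)=(1-\tau)\tilde v^2+\tau^2d_x\circ d_s .$$
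For $a\succ0$, Hermitian $b$ and real $m$, we have
$$|a^{1/2}ba^{1/2}-me|^2=\operatorname{tr}(ab-me)^2\le|a\circ b-me|^2 .$$
Moreover $|\tilde v^2-\mu(y)e|\le\alpha\mu(y)$. So the segment stays in $\mathcal N(\beta)$ as long as $\tau^2(|pq|+L)\le(\beta-\alpha)(1-\tau)\mu(y)$. Positive definiteness is preserved by continuity.

2. By shortening the segment, we may assume that $\tau^2|pq|\le9\beta$. Then Lemma 4 applies to all its points. Along the segment, $\delta_x+\delta_s$ is affine in $t$. So the second difference of $\varphi$, taken at the two end points and the midpoint, equals $\frac12\tau^2\mu(y)^2|pq|$. By Lemma 4 it is at most $4\beta+o(1)$.

3. By part 2, $\tau=O(k^{-1/4})$. By (14), $(\delta_x,\delta_s)$ changes by $o(1)$ during the step. So $\varphi$ increases by $\tau^2|pq|+o(1)$. It starts at or above $-\alpha-o(1)$ and ends at or below $\beta+o(1)$. □

**Proof of Theorem 4.** Consider the grid of parameters $\exp(-i/2k)$, for $1\le i\le\lceil2k\log(1/\epsilon_k)\rceil$. It has polynomially many points. Every $\mu\in[\epsilon_k,1]$ satisfies $|1-\mu/\mu_0|\le1/k$ for some grid point $\mu_0$.

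Fix a small $\zeta>0$, and let $\mathcal J=[\epsilon+\zeta,1-\zeta]$. By Theorem 3 and a union bound, the following holds w.o.p. The estimates in part 1 of that theorem are valid at all grid points, and $|pq|/(\kappa^2\sqrt k)\in[1-\zeta,1+\zeta]$ at all grid points within $\zeta/2$ of $\mathcal J$. The rest of the argument is deterministic.

Measure the progress of a step by $k^{1/4}\kappa(\mu)\,d\mu/\mu$. Apply Lemma 5 at a neighboring grid point, and use that $\kappa$ is continuous and positive. Up to errors $O(\zeta)+o(1)$, we obtain:

- any segment in $\mathcal N(\beta)$ covers a part of $\mathcal J$ of measure at most $\sqrt{8\beta}$;
- a predictor step that starts in $\mathcal J$ covers a measure between $\sqrt{\beta-\alpha}$ and $\sqrt{\beta+\alpha}$.

As $\zeta\downarrow0$, the measure of $\mathcal J$ divided by $k^{1/4}$ tends to $\Lambda(\epsilon)$. This proves part 2 and the lower bound in part 1. It also bounds the number of predictor steps that start in $\mathcal J$.

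For the other steps, part 1 of Theorem 3 and part 1 of Lemma 5 give
$$\tau\ge c/(k^{1/4}\mu^{1/8}+k^{1/5}),$$
except possibly at the last step. Their number is therefore at most
$$2+C\int_{[\epsilon_k,1]\setminus\mathcal J}\big(k^{1/4}\mu^{1/8}+k^{1/5}\big)\frac{d\mu}\mu\ \le\ \big(C\zeta^{1/8}+o(1)\big)k^{1/4}.$$
Since $\zeta$ is arbitrary, the upper bound follows. □

**Remark 3** For exact centering, $\alpha=0$, the two bounds in part 1 coincide. The same limit $\Lambda(\epsilon)/\sqrt\beta$ is obtained if the centering tolerance tends to zero with $k$, however slowly. Part 1 also holds for $\mathbf E\,\mathrm{It}_k$. Indeed, $|d_x\circ d_s|\le k\mu/2$ always holds, so that $\mathrm{It}_k=O(\sqrt k\log(1/\epsilon_k))$ on the exceptional event.

In linear programming, a polynomial accuracy reveals the exact status of every variable. The argument is that of Güler and Ye [12].

**Corollary 1** *In the linear case, take $\epsilon_k=k^{-7}$. With probability $1-O(1/k)$, the last iterate identifies the optimal partition as $\{i\mid x_i>s_i\}$ and its complement. The number of predictor steps then obeys part 1 of Theorem 4 with the constant $\Lambda(0)$.*

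**Proof.** In linear programming the path converges to a self–complementary solution $(x^*,s^*)$. By (6), $|x^*-s^*|\ge\sqrt k$. By Theorem 1, the direction of $x^*-s^*$ is a limit of uniformly distributed vectors. So, with probability $1-O(1/k)$, we have $|x_i^*-s_i^*|\ge k^{-2}$ for all $i$.

The self–duality of $\mathcal A_{\rm E}$ gives $\langle x,s^*\rangle+\langle s,x^*\rangle=k\mu$. If $x_i^*>0$, it follows that $s_i\le k^3\mu\le k^{-4}$, and hence $x_i\ge(1-\beta)\mu/s_i\ge(1-\beta)k^{-3}$. Thus $x_i>s_i$ for large $k$. The case $s_i^*>0$ is symmetric. □

## 7 Conclusions

We studied the barrier path of a self–dual program whose subspace is uniformly distributed. For every self–conjugate barrier, the position and the velocity at a given parameter have an explicit joint law. For linear and Hermitian semidefinite programming, this law determines the limiting curvature. It shows that $k^{1/4}$ is the true order of the number of line segments needed in the Frobenius neighborhood. The leading constant stays finite as the accuracy tends to zero, within the range of Theorem 4.

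Some questions remain open. For a fixed centering tolerance $\alpha>0$ we have enclosed the constant between two bounds, but we have not determined it for the usual single Newton corrector. Nor do we know whether the factor $\sqrt8$ in the lower bound can be attained. Both questions involve the second derivative of the path. That derivative satisfies one more equation of the form (2), so the method of Section 3 may apply to it as well.
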